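# Notes on regression adjustment in randomized experiments: A short proof of Lin's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin [*Ann. Appl. Stat.* **7** (2013) 295–318] showed that in a completely randomized experiment, least squares adjustment with treatment–covariate interactions is asymptotically normal and asymptotically at least as precise as the difference in means. The usual proofs import a finite-population central limit theorem and supplement it with a separate law of large numbers. This paper gives a short proof that imports neither. Both follow from one lemma, proved by a Taylor expansion and Cauchy's bound on the coefficients of a polynomial. Lin's two efficiency comparisons and his theorem on the sandwich variance estimator take a few more lines. No assumption is added, and zero limiting variance is allowed.

## 1. Introduction

A randomized experiment supplies its own probability model, so an estimator can be studied without believing the regression that produced it. Freedman (2008a, 2008b) studied ordinary least squares (OLS) adjustment in this way and found that it can lose precision even in large samples. Lin (2013) showed that the loss disappears once the covariates are interacted with treatment. His main theorem gives the limiting distribution of the interacted estimator.

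The regression algebra behind that theorem is brief. Most of the work in a complete proof goes into handling the dependence among the treatment indicators, whose sum is fixed. That work is normally left to a citation.

This paper handles the dependence with one inequality. If subjects were assigned by tossing a coin with success probability $s$, the characteristic function of a treatment group total would be a polynomial in $s$. Complete randomization replaces each power $s^k$ by the chance that $k$ given subjects are all treated. The usual Taylor expansion for coin tossing remains valid for *complex* $s$, and this forces the polynomial's coefficients to decay geometrically. The replacement is therefore harmless in the limit.

The whole proof of the main theorem is in Sections A.1 and A.2. From probability theory, it uses only Lévy's continuity theorem and the routine Slutsky and continuous mapping rules.

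### 1.1. Precedents

Replacing estimated slopes by their limits is a standard step in survey sampling [Cochran (1977), Chapter 7], and I keep it. After that step, Lin relies on a finite-population central limit theorem from Freedman (2008b). Li and Ding (2017) give a streamlined treatment under weaker conditions, deriving their central limit theorem from Fraser's (1956) result on permutation statistics. Guo and Basse (2023) extend the analysis to nonlinear adjustments and rely in turn on Li and Ding.

Asymptotic normality in sampling without replacement has several proofs. Wald and Wolfowitz (1944) compute moments. Erdős and Rényi (1959) estimate a Fourier integral for the characteristic function. Hájek (1960) couples the sample to one drawn by coin tossing and applies the central limit theorem for independent summands. Error bounds are available from Stein's method [Goldstein and Reinert (1997)] and from identities for permanents [Roos (2020)].

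The closest precedent is von Bahr (1972); see the account in Mohamed and Mirakhmedov [(2013), Section 2]. He expands the characteristic function in terms of inclusion probabilities, and identity (A.2) below is a simple form of his expansion. Seeking a Berry–Esseen bound, he expresses the coefficients through power sums and estimates the resulting multiple series. The simplification here is to leave the coefficients uncomputed and bound them all at once by Cauchy's inequality. Leaving the summands uncentered then lets the same argument prove consistency of the slopes. The results are known; what I offer is the shorter route.

## 2. Basic framework

### 2.1. The Neyman model

I follow Lin's notation for the model of Neyman (1923). Subject $i=1,\ldots,n$ has fixed potential outcomes $a_i$ and $b_i$ and a fixed row vector $\mathbf z_i$ of $K$ covariates. Group $A$ is drawn uniformly from the subsets of size $n_A$, and the other $n_B=n-n_A$ subjects form group $B$. With $T_i$ the indicator of $i\in A$, the observed outcome is $Y_i=T_ia_i+(1-T_i)b_i$.

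For a variable $x$, write $\bar x$, $\bar x_A$ and $\bar x_B$ for its means over the population and the two groups. Population variances $\sigma_x^2$ and covariances $\sigma_{x,y}$ use the divisor $n$. The estimand is $\mathrm{ATE}=\bar a-\bar b$.

### 2.2. Three estimators

Each estimator is the coefficient on $T_i$ in an OLS regression of $Y_i$ with an intercept:

- $\widehat{\mathrm{ATE}}_{\rm unadj}$ uses $T_i$ alone;
- $\widehat{\mathrm{ATE}}_{\rm adj}$ uses $T_i$ and $\mathbf z_i$;
- $\widehat{\mathrm{ATE}}_{\rm interact}$ uses $T_i$, $\mathbf z_i$ and $T_i(\mathbf z_i-\bar{\mathbf z})$.

In all three regressions, each group has its own intercept, so its fitted plane passes through its point of means. The coefficient on $T_i$ is the gap between the two planes at $\bar{\mathbf z}$:

$$
\widehat{\mathrm{ATE}}=\bigl[\bar Y_A-(\bar{\mathbf z}_A-\bar{\mathbf z})\hat{\mathbf q}_a\bigr]-\bigl[\bar Y_B-(\bar{\mathbf z}_B-\bar{\mathbf z})\hat{\mathbf q}_b\bigr]. \tag{2.1}
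$$

Only the slopes $\hat{\mathbf q}_a$ and $\hat{\mathbf q}_b$ differ. For $G=A,B$, put

$$
\mathbf S_G=\frac1{n_G}\sum_{i\in G}(\mathbf z_i-\bar{\mathbf z}_G)'(\mathbf z_i-\bar{\mathbf z}_G),\qquad 
\mathbf R_G=\frac1{n_G}\sum_{i\in G}(\mathbf z_i-\bar{\mathbf z}_G)'Y_i .
$$

The least squares slopes are then

$$
\begin{aligned}
\text{unadj:}\quad&\hat{\mathbf q}_a=\hat{\mathbf q}_b=\mathbf 0,\\
\text{adj:}\quad&\hat{\mathbf q}_a=\hat{\mathbf q}_b=(n_A\mathbf S_A+n_B\mathbf S_B)^{-1}(n_A\mathbf R_A+n_B\mathbf R_B),\\
\text{interact:}\quad&\hat{\mathbf q}_a=\mathbf S_A^{-1}\mathbf R_A,\qquad \hat{\mathbf q}_b=\mathbf S_B^{-1}\mathbf R_B .
\end{aligned}\tag{2.2}
$$

The proof shows that these inverses exist with probability tending to one. When they do not, the estimators may be defined arbitrarily.

## 3. Connections with coin tossing

Suppose each subject joined group $A$ independently with probability $p_A$. A total $\sum_{j\in A}c_j$ would then have mean $p_A\sum c_j$ and variance $p_A(1-p_A)\sum c_j^2$. If no single term mattered, it would be nearly normal. The following lemma says that complete randomization gives the same limit, provided $\sum c_j$ converges. Throughout, $N(m,0)$ means the point mass at $m$.

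**Lemma 1.** *Suppose $n_A/n\to p_A\in(0,1)$. For each $n$, let $c_1,\ldots,c_n$ be real numbers such that*

$$
\max_j|c_j|\to0,\qquad \sum_{j=1}^n c_j\to\mu,\qquad \sum_{j=1}^n c_j^2\to v,
$$

*with $\mu$ and $v$ finite. Then $\sum_{j\in A}c_j$ converges in distribution to $N\bigl(p_A\mu,\;p_A(1-p_A)v\bigr)$.*

**Remarks.** (i) The case $\mu=0$ is a central limit theorem, and the case $v=0$ is a law of large numbers.

(ii) The proof uses inclusion probabilities of every order, though it needs no rate for their convergence. Chen (2026) shows that the first two orders alone do not determine asymptotic normality.

## 4. Asymptotic precision

### 4.1. Assumptions

Limits are taken along a sequence of populations with $n\to\infty$ and $K$ fixed. The dependence of $a_i$, $b_i$ and $\mathbf z_i$ on $n$ is suppressed.

**Condition 1.** $\max_i\,(a_i^2+b_i^2+\|\mathbf z_i\|^2)=o(n)$.

**Condition 2.** The population means of $a_i,b_i,z_{i1},\ldots,z_{iK}$, and of their squares and pairwise products, have finite limits. The limit of $n^{-1}\sum_i(1,\mathbf z_i)'(1,\mathbf z_i)$ is invertible.

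**Condition 3.** $n_A/n\to p_A\in(0,1)$. Write $p_B=1-p_A$.

Conditions 2 and 3 are Lin's. His first condition bounds the fourth moments of the potential outcomes and covariates by a constant $L$. That gives $\max_i a_i^2\le\sqrt{nL}$, and likewise for $b_i$ and $z_{ik}$, so it implies Condition 1. The weaker form comes from Li and Ding (2017).

### 4.2. Results

The population covariance matrix of $\mathbf z_i$ has a limit $\boldsymbol\Sigma$. This limit is invertible, since it is the Schur complement of the leading entry of the matrix in Condition 2. Hence the population least squares slopes converge to

$$
\mathbf Q_a=\boldsymbol\Sigma^{-1}\lim\frac1n\sum_i(\mathbf z_i-\bar{\mathbf z})'a_i,\qquad
\mathbf Q_b=\boldsymbol\Sigma^{-1}\lim\frac1n\sum_i(\mathbf z_i-\bar{\mathbf z})'b_i .
$$

The corresponding prediction errors are

$$
a_i^*=a_i-\bar a-(\mathbf z_i-\bar{\mathbf z})\mathbf Q_a,\qquad b_i^*=b_i-\bar b-(\mathbf z_i-\bar{\mathbf z})\mathbf Q_b .
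$$

The theorems and corollaries below are Lin's and carry his numbers. Their proofs are in the supplement that follows Section 6.

**Theorem 1.** *Under Conditions 1–3, $\sqrt n(\widehat{\mathrm{ATE}}_{\rm interact}-\mathrm{ATE})$ converges in distribution to $N(0,V_{\rm interact})$, where*

$$
V_{\rm interact}=\frac{p_B}{p_A}\lim\sigma^2_{a^*}+\frac{p_A}{p_B}\lim\sigma^2_{b^*}+2\lim\sigma_{a^*,b^*}.
$$

**Corollary 1.1.** *Under Conditions 1–3, $\sqrt n(\widehat{\mathrm{ATE}}_{\rm unadj}-\mathrm{ATE})$ converges in distribution to $N(0,V_{\rm unadj})$, where*

$$
V_{\rm unadj}=V_{\rm interact}+\frac{\lim\sigma_E^2}{p_Ap_B},\qquad E_i=(\mathbf z_i-\bar{\mathbf z})(p_B\mathbf Q_a+p_A\mathbf Q_b).
$$

*The excess over $V_{\rm interact}$ vanishes exactly when $p_B\mathbf Q_a+p_A\mathbf Q_b=\mathbf 0$.*

**Corollary 1.2.** *Under Conditions 1–3, $\sqrt n(\widehat{\mathrm{ATE}}_{\rm adj}-\mathrm{ATE})$ converges in distribution to $N(0,V_{\rm adj})$, where*

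$$
V_{\rm adj}=V_{\rm interact}+\frac{(2p_A-1)^2\lim\sigma_D^2}{p_Ap_B},\qquad D_i=(\mathbf z_i-\bar{\mathbf z})(\mathbf Q_a-\mathbf Q_b).
$$

*The excess over $V_{\rm interact}$ vanishes exactly when $p_A=1/2$ or $\mathbf Q_a=\mathbf Q_b$.*

**Remarks.** (i) Lin states the two excesses for the unscaled estimators, so his formulas have an extra factor $1/n$.

(ii) The asymptotic normality in the corollaries is found in Freedman (2008a, 2008b). It need not be assumed here, because the proof of Theorem 1 covers all three estimators together.

## 5. Variance estimation

For a regression with design matrix $\mathbf X$ and residuals $\hat\varepsilon_i$, the sandwich variance estimator $\hat v$ is the diagonal entry corresponding to $T_i$ in

$$
(\mathbf X'\mathbf X)^{-1}\mathbf X'\operatorname{diag}(\hat\varepsilon_1^2,\ldots,\hat\varepsilon_n^2)\,\mathbf X(\mathbf X'\mathbf X)^{-1}.
$$

Let $\mathbf Q=p_A\mathbf Q_a+p_B\mathbf Q_b$. Define $a_i^{**}$ and $b_i^{**}$ like $a_i^*$ and $b_i^*$, with $\mathbf Q$ in place of both slopes.

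**Theorem 2.** *Under Conditions 1–3,*

$$
\begin{aligned}
n\hat v_{\rm adj}&\xrightarrow{p}\frac{\lim\sigma^2_{a^{**}}}{p_A}+\frac{\lim\sigma^2_{b^{**}}}{p_B}=V_{\rm adj}+\lim\sigma^2_{a-b},\\
n\hat v_{\rm interact}&\xrightarrow{p}\frac{\lim\sigma^2_{a^{*}}}{p_A}+\frac{\lim\sigma^2_{b^{*}}}{p_B}=V_{\rm interact}+\lim\sigma^2_{a^*-b^*}.
\end{aligned}
$$

**Remarks.** (i) Both variance estimators are thus consistent or asymptotically conservative.

(ii) The proof works with the weight that the estimator gives to each observation. It never takes the limit of the full sandwich matrix, so fourth moments do not enter. Li and Ding [(2020), Theorem 8] had already removed them for the interacted estimator.

## 6. Further remarks

The shortest complete proof of Theorem 1 that I can assemble from earlier work has five parts:

1. the variance formula for sampling without replacement;
2. a Chebyshev argument for consistency of the slopes;
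3. Hájek's coupling;
4. the Lindeberg–Feller theorem;
5. replacement of the estimated slopes by their limits.

The proof below keeps the fifth part. It also keeps the one Taylor expansion that would be needed even if subjects were assigned independently. Everything else is replaced by identity (A.2) and inequality (A.3). No sampling variance is computed beforehand, since the limiting variance comes out of the Taylor expansion. Nothing is divided by a standard deviation, so degenerate limits need no separate treatment.

The classical sampling theorems do give more than Lemma 1, including error bounds and sampling fractions that tend to zero. Lin's theorems call for neither.

## Supplement: Proofs

### A.1. Proof of Lemma 1

Fix a real $t$. Put $w_j=e^{\mathrm itc_j}-1$, and define the polynomial

$$
F_n(s)=\prod_{j=1}^n(1+sw_j)=\sum_{k=0}^n f_{n,k}\,s^k .
$$

For large $n$, all $|w_j|\le1/4$. Taylor expansion then gives

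$$
\log(1+sw_j)=\mathrm istc_j-\tfrac12s(1-s)t^2c_j^2+O(|c_j|^3),
$$

uniformly over $j$ and over complex $s$ with $|s|\le2$. Since $\sum|c_j|^3\le\max|c_j|\sum c_j^2\to0$,

$$
F_n(s)\to\exp\bigl\{\mathrm ist\mu-\tfrac12s(1-s)t^2v\bigr\}\quad\text{uniformly on }|s|\le2. \tag{A.1}
$$

In particular, there is a constant $M$ with $|F_n|\le M$ on that disc for all large $n$. As $f_{n,k}$ is the average of $F_n(s)s^{-k}$ over the circle $|s|=2$, we have Cauchy's bound $|f_{n,k}|\le M2^{-k}$.

Any $k$ given subjects all belong to $A$ with probability

$$
\pi_{n,k}=\frac{n_A(n_A-1)\cdots(n_A-k+1)}{n(n-1)\cdots(n-k+1)},
$$

which tends to $p_A^k$ for each fixed $k$. Because $e^{\mathrm itc_jT_j}=1+T_jw_j$, multiplying out and taking expectations gives

$$
\varphi_n(t):=\mathbb E\exp\Bigl(\mathrm it\sum_{j\in A}c_j\Bigr)=\mathbb E\prod_{j=1}^n(1+T_jw_j)=\sum_{k=0}^nf_{n,k}\,\pi_{n,k}. \tag{A.2}
$$

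Therefore

$$
|\varphi_n(t)-F_n(p_A)|\le M\sum_{k=0}^n2^{-k}\,|\pi_{n,k}-p_A^k|\to0, \tag{A.3}
$$

since the $k$th summand tends to zero and is at most $2^{-k}$. By (A.1) at $s=p_A$, $\varphi_n(t)$ converges to the characteristic function of $N(p_A\mu,\,p_A(1-p_A)v)$. Lévy's continuity theorem completes the proof. ∎

### A.2. Proof of Theorem 1

Centering $a_i$, $b_i$ and $\mathbf z_i$ preserves Conditions 1–3. Since every regression includes an intercept and $T_i$, centering also leaves $\widehat{\mathrm{ATE}}-\mathrm{ATE}$ and $\hat v$ unchanged. So assume from now on that $\bar a=\bar b=0$ and $\bar{\mathbf z}=\mathbf 0$. Then $\mathrm{ATE}=0$.

*Step 1: Group moments.* Let $x_i$ and $y_i$ be linear combinations of $a_i,b_i,z_{i1},\ldots,z_{iK}$ with constant coefficients. Lemma 1 with $c_i=\sqrt n\,x_i/n_A$ has $\mu=0$ and $v=p_A^{-2}\lim\sigma_x^2$, and gives

$$
\sqrt n\,\bar x_A\xrightarrow{d}N\Bigl(0,\ \frac{p_B}{p_A}\lim\sigma_x^2\Bigr). \tag{A.4}
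$$

With $c_i=x_iy_i/n_A$, we have $\max|c_i|\to0$, while $\sum|c_i|$ is bounded by the Cauchy–Schwarz inequality. Thus $v=0$, and Lemma 1 gives

$$
\overline{xy}_A\xrightarrow{p}\lim\overline{xy}. \tag{A.5}
$$

Both statements also hold with $A$ and $B$ interchanged. Hence, in probability,

$$
\mathbf S_A,\mathbf S_B\to\boldsymbol\Sigma,\qquad \mathbf R_A\to\boldsymbol\Sigma\mathbf Q_a,\qquad \mathbf R_B\to\boldsymbol\Sigma\mathbf Q_b .
$$

So the slopes (2.2) exist with probability tending to one and have constant probability limits $(\mathbf q_a,\mathbf q_b)$. These limits are $(\mathbf 0,\mathbf 0)$, $(\mathbf Q,\mathbf Q)$ and $(\mathbf Q_a,\mathbf Q_b)$ for the unadjusted, adjusted and interacted estimators, respectively.

*Step 2: Reduction to one group mean.* Put

$$
\alpha_i=a_i-\mathbf z_i\mathbf q_a,\qquad \beta_i=b_i-\mathbf z_i\mathbf q_b,\qquad u_i=\alpha_i+\frac{p_A}{p_B}\beta_i .
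$$

Since $n_A\bar\beta_A+n_B\bar\beta_B=0$, equation (2.1) can be written as

$$
\widehat{\mathrm{ATE}}=\bar u_A+\Bigl(\frac{n_A}{n_B}-\frac{p_A}{p_B}\Bigr)\bar\beta_A-\bar{\mathbf z}_A(\hat{\mathbf q}_a-\mathbf q_a)+\bar{\mathbf z}_B(\hat{\mathbf q}_b-\mathbf q_b).
$$

Each of the last three terms is a group mean, which is $O_p(n^{-1/2})$ by (A.4), times a factor that tends to zero in probability. Applying (A.4) to $u$ therefore gives $\sqrt n\,\widehat{\mathrm{ATE}}\xrightarrow{d}N(0,V)$, where

$$
V=\frac{p_B}{p_A}\lim\sigma_u^2=\frac{p_B}{p_A}\lim\sigma_\alpha^2+\frac{p_A}{p_B}\lim\sigma_\beta^2+2\lim\sigma_{\alpha,\beta}. \tag{A.6}
$$

For the interacted estimator, $\alpha=a^*$ and $\beta=b^*$. ∎

### A.3. Proof of Corollaries 1.1 and 1.2

Section A.2 gives a normal limit with variance (A.6) for each estimator. Write

$$
p_Bu_i=(p_Ba_i^*+p_Ab_i^*)+\mathbf z_i\mathbf d,\qquad \mathbf d=p_B(\mathbf Q_a-\mathbf q_a)+p_A(\mathbf Q_b-\mathbf q_b).
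$$

By the definition of $\mathbf Q_a$ and $\mathbf Q_b$, the covariances of $a^*$ and $b^*$ with $\mathbf z$ tend to zero. Hence

$$
V=V_{\rm interact}+\frac{\lim\sigma^2_{\mathbf z\mathbf d}}{p_Ap_B}=V_{\rm interact}+\frac{\mathbf d'\boldsymbol\Sigma\mathbf d}{p_Ap_B}.
$$

For the unadjusted estimator, $\mathbf d=p_B\mathbf Q_a+p_A\mathbf Q_b$. For the adjusted estimator, $\mathbf d=(1-2p_A)(\mathbf Q_a-\mathbf Q_b)$. Since $\boldsymbol\Sigma$ is positive definite, the excess vanishes exactly when $\mathbf d=\mathbf 0$. ∎

### A.4. Proof of Theorem 2

Let $(h_1,\ldots,h_n)$ be the row of $(\mathbf X'\mathbf X)^{-1}\mathbf X'$ corresponding to $T_i$. Then $\widehat{\mathrm{ATE}}=\sum h_iY_i$ and $\hat v=\sum h_i^2\hat\varepsilon_i^2$. Equations (2.1) and (2.2) hold for every outcome vector, so the weights can be read from them. For $i\in A$,

$$
h_i=\frac1{n_A}-
\begin{cases}
(\bar{\mathbf z}_A-\bar{\mathbf z}_B)(n_A\mathbf S_A+n_B\mathbf S_B)^{-1}(\mathbf z_i-\bar{\mathbf z}_A)'&\text{(adj)},\\[2pt]
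\bar{\mathbf z}_A(n_A\mathbf S_A)^{-1}(\mathbf z_i-\bar{\mathbf z}_A)'&\text{(interact)}.
\end{cases}
$$

In either case, Step 1 and Condition 1 show that the three factors are $O_p(n^{-1/2})$, $O_p(n^{-1})$ and $o(n^{1/2})$, uniformly in $i$. Thus $\max_{i\in A}|n_Ah_i-1|\xrightarrow{p}0$. By symmetry, $\max_{i\in B}|n_Bh_i+1|\xrightarrow{p}0$. It follows that

$$
n\hat v=\bigl(1+o_p(1)\bigr)\Bigl(\frac{n}{n_A}\overline{\hat\varepsilon^2}_A+\frac{n}{n_B}\overline{\hat\varepsilon^2}_B\Bigr).
$$

In group $A$, the residual is $\hat\varepsilon_i=a_i-\bar a_A-(\mathbf z_i-\bar{\mathbf z}_A)\hat{\mathbf q}_a$. By Step 1,

$$
\overline{\hat\varepsilon^2}_A=\overline{a^2}_A-(\bar a_A)^2-2\mathbf R_A'\hat{\mathbf q}_a+\hat{\mathbf q}_a'\mathbf S_A\hat{\mathbf q}_a\xrightarrow{p}\lim\sigma_\alpha^2 .
$$

Likewise, $\overline{\hat\varepsilon^2}_B\xrightarrow{p}\lim\sigma_\beta^2$. Comparing with (A.6),

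$$
n\hat v\xrightarrow{p}\frac{\lim\sigma_\alpha^2}{p_A}+\frac{\lim\sigma_\beta^2}{p_B}=V+\lim\sigma^2_{\alpha-\beta}.
$$

For the adjusted estimator, $(\alpha,\beta)=(a^{**},b^{**})$ and $\alpha-\beta=a-b$. For the interacted estimator, $(\alpha,\beta)=(a^*,b^*)$. ∎
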